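\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\renewcommand{\hat}{\widehat}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
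\newcommand{\bV}{\mathbf{V}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bve}{\boldsymbol{\varepsilon}}

\title{\bf A Short Proof of the Threshold Convergence Rate\\ in High-Dimensional Threshold Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the convergence rates of Liu and Chen's estimator of the threshold value in a two-regime factor model. The proof takes the square root of the objective function and applies the triangle inequality. It needs no population objective function and no distinct eigenvalues, and it treats a correct and an overestimated number of factors together. The resulting tail bound is the square of the original one plus an exponentially small remainder. The remainder can be dropped when the regimes are equally strong, or when the original growth condition holds with a logarithmic margin. Two examples show that it cannot be dropped in general, and that the noise condition has to be read as more than zero correlation. The rates for the loading spaces follow from the same decomposition.

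\medskip
\noindent KEYWORDS: Factor model; High-dimensional time series; Maximal inequality; Threshold value.
\end{abstract}

\section{Introduction}

Factor models describe a large panel of time series through a few latent processes. For a $p$-dimensional series observed at $t=1,\ldots,n$, one writes
\[
\by_t=\bA\bx_t+\bve_t,
\]
with a latent vector $\bx_t$ of small dimension $k_0$. When $\bve_t$ is white noise, the column space of $\bA$ can be recovered from the second moments of $\by_t$ at nonzero leads, even under strong cross-sectional dependence \citep{lam2011,lam2012}.

In a threshold factor model the loading matrix changes when an observed variable crosses an unknown value $r_0$. \citet{massacci2017} estimated $r_0$ by least squares. \citet{liu2020}, referred to below as LC, estimated it by projecting lagged moment matrices on the complements of two initial estimates of the loading spaces.\footnote{Numbers of results and conditions in LC refer to arXiv:1809.03643, the version from which we worked.} Let $\delta_1,\delta_2\in[0,1]$ index the strengths of the regimes, with $0$ the strongest, and put
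\[
\kappa_i=p^{\delta_i/2+\delta_{\min}/2}n^{-1/2},\qquad
\kappa=\max\{\kappa_1,\kappa_2\}=p^{\delta_1/2+\delta_2/2}n^{-1/2},
\]
where $\delta_{\min}=\min\{\delta_1,\delta_2\}$. The main result of LC, their Theorem 2, says that if $\kappa\to0$ as $n,p\to\infty$, then their estimator $\hat r$ satisfies
\begin{equation}\label{LC}
P(\hat r<r_0-\epsilon)\le \frac{C\kappa_1}{\epsilon},\qquad
P(\hat r>r_0+\epsilon)\le \frac{C\kappa_2}{\epsilon},\qquad \epsilon>0.
\end{equation}
Bounds of this form were later given for matrix-valued series by \citet{liuchen2019} and for change points by \citet{liuzhang2019}.

The proof in LC, which is the only one we know, compares the objective function with its population version through seven lemmas. It expands the difference of the two quadratic expressions, bounds fourth moments of mixing sums, imports an eigenvector perturbation argument from \citet{lam2011}, and follows each term through its own powers of $p$ and $\epsilon$.

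In this paper we avoid that comparison. The objective function is a sum of two squared norms. Inside each norm, everything except the signal of the misclassified observations is no larger than the noise. At $r_0$ nothing is misclassified, so at the minimizer the misclassified signal is no larger than the noise either. Since this signal grows at least linearly in $|r-r_0|$, the rate follows. Three lemmas make this precise: one of linear algebra, one for the noise and one for the factors. The last two hold uniformly in $r$. This is needed because $\hat r$ is random, whereas Lemma 7 of LC is a bound at a fixed $r$.

The tools are known. The projection bound in Lemma \ref{lem:alg}(a) is the spectral-norm case of Theorems 2 and 5 of \citet{luo2021}; see also \citet{zhang2018}. The maximal inequality is a case of \citet[Theorem 3.5]{pinelis1994}. Sorting the data by the threshold variable is the device behind arranged autoregression \citep{tsay1989}, and geometric grids around the threshold were used by \citet{chan1993} and \citet{hansen2000}. What we add is the reduction of the problem to these tools, and the two examples.

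The statement (\ref{LC}) needs two clarifications, because its literal form is false. First, we take the noise to be independent of the factors and the threshold variable, or more generally to satisfy Condition \ref{c:noise}. The proofs in LC treat it in this way, although their condition is worded in terms of correlation. Under that wording alone $\hat r$ can be inconsistent. Second, we prove (\ref{LC}) up to an additive $o(1)$ whenever $\kappa\to0$, and with no additive term if also $\delta_1=\delta_2$ or $\kappa^2\log n\to0$. If $\delta_1\neq\delta_2$ and $\kappa^2\log n\to\infty$, the version with no additive term can fail.

Section 2 sets out the model. Section 3 defines the estimators and states the results, and Section 4 gives the two examples. The conditions and all proofs are in the Appendix.

\section{Threshold factor model}

Let $z_t$ be the observed threshold variable, and write $I_{t,1}(r)=I(z_t<r)$ and $I_{t,2}(r)=I(z_t\ge r)$. The model is
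\begin{equation}\label{model}
\by_t=\bs_t+\bve_t,\qquad
\bs_t=\sum_{i=1}^2\bA_i\bx_tI_{t,i}(r_0),\qquad
\bve_t=\sum_{i=1}^2\bve_{t,i}I_{t,i}(r_0),
\end{equation}
where $\bA_i$ is a $p\times k_0$ loading matrix and $\bve_{t,i}$ is the Gaussian noise of regime $i$. The threshold value lies in a known interval $(\eta_1,\eta_2)$. The factors need not be stationary and may depend on the threshold variable. The columns of $\bQ_i$ are an orthonormal basis of the column space $\cM(\bA_i)$.

We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j(\cdot)$ for the $j$-th largest singular value. The positive constants $c$ and $C$ may change from line to line and do not depend on $n$, $p$ or $\epsilon$. For a space $\cV$ of dimension at least $k_0$, with orthogonal projection $\bP$, the distance used in LC can be written as
\begin{equation}\label{dist}
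\cD(\cV,\cM(\bQ_i))=k_0^{-1/2}\|(\bI-\bP)\bQ_i\|_F\le\|(\bI-\bP)\bQ_i\|.
\end{equation}

\section{Estimation with a given threshold variable}

All estimators in this section are those of LC.

\subsection{Initial estimation of the loading spaces}

Fix a maximum lead $h_0$. For $r_1\le r_2$ and $i,j=1,2$, let
\[
\hat\bSigma_{y,i,j}(h,r_1,r_2)=\frac1{n-h}\sum_{t=1}^{n-h}\by_t\by_{t+h}'I_{t,i}(r_i)I_{t+h,j}(r_j).
\]
Place these matrices side by side, for $h=1,\ldots,h_0$ and $j=1,2$, to form a $p\times2h_0p$ matrix $\hat\bS_i(r_1,r_2)$. The matrix analyzed in LC is $\hat\bM_i=\hat\bS_i\hat\bS_i'$. Let $\hat\bQ_i(r_1,r_2)$ consist of its $k_0$ leading orthonormal eigenvectors. A single argument $r$ stands for $(r,r)$.

\begin{theorem}\label{thm:init}
Under Conditions \ref{c:mix}--\ref{c:rank} in Appendix A.1, for fixed $\eta_1\le r_1\le r_0\le r_2\le\eta_2$,
\[
\cD(\cM(\hat\bQ_i(r_1,r_2)),\cM(\bQ_i))=O_p(\kappa_i),\qquad i=1,2.
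\]
\end{theorem}

This is Theorem 1 of LC, without their assumption of distinct eigenvalues.

\subsection{Estimation of the threshold value}

Let $k\ge k_0$ be the number of factors used in estimation. Let $\hat\bB_i$ consist of orthonormal eigenvectors of $\hat\bM_i(\eta_1,\eta_2)$ for its $p-k$ smallest eigenvalues. Define
\[
\hat G(r)=\sum_{i=1}^2\|\hat\bB_i'\hat\bM_i(r)\hat\bB_i\|=\sum_{i=1}^2\|\hat\bB_i'\hat\bS_i(r)\|^2,
\]
and let $\hat r$ be any minimizer of $\hat G$ over $\{z_1,\ldots,z_n\}\cap(\eta_1,\eta_2)$. If this set is empty, $\hat r$ is any point of $(\eta_1,\eta_2)$.

\begin{theorem}\label{thm:main}
Under Conditions \ref{c:mix}--\ref{c:sep} in Appendix A.1, for all large $n,p$ and every $\epsilon>0$,
\[
P(\hat r<r_0-\epsilon)\le\frac{C\kappa_1^2}{\epsilon^2}+Ce^{-c/\kappa^2},\qquad
P(\hat r>r_0+\epsilon)\le\frac{C\kappa_2^2}{\epsilon^2}+Ce^{-c/\kappa^2}.
\]
\end{theorem}

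\begin{corollary}\label{cor}
Suppose also that $\kappa\to0$. Then (\ref{LC}) holds up to an additive $o(1)$ that does not depend on $\epsilon$. In particular,
\[
(r_0-\hat r)_+=O_p(\kappa_1),\qquad(\hat r-r_0)_+=O_p(\kappa_2).
\]
For large $n,p$, the $i$-th inequality in (\ref{LC}) holds with no additive term for $\epsilon\le\kappa_ie^{c/\kappa^2}$. It does so for every $\epsilon>0$ if $\delta_i=\max\{\delta_1,\delta_2\}$ or $\kappa^2\log n\to0$.
\end{corollary}

The case $k=k_0$ corresponds to Theorem 2 of LC, and $k>k_0$ to their Theorem 4. The exceptional events in the proof do not involve $k$. Hence $k$ may be chosen from the data, among values $k\ge k_0$ that satisfy Condition \ref{c:sep}.

\subsection{Estimation of the loading spaces with the estimated threshold value}

\begin{theorem}\label{thm:final}
Under Conditions \ref{c:mix}--\ref{c:lip} in Appendix A.1, if $\kappa\to0$ as $n,p\to\infty$, then
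\[
\cD(\cM(\hat\bQ_i(\hat r)),\cM(\bQ_i))=O_p(\kappa_i),\qquad i=1,2.
\]
\end{theorem}

This gives the conclusions of Theorems 3 and 5 of LC. Condition \ref{c:lip}, needed only here, is a moment bound that LC use but do not list; see Remark \ref{rem:cond}.

\section{Two examples}

The examples explain the two clarifications in the Introduction. They play no part in the proofs of the theorems. In both, $k=k_0=h_0=1$, $r_0=0$, and the $z_t$ are independent $N(0,1)$ variables, with distribution function $\Phi$ and density $\phi$. The vectors $\bu_1,\bu_2,\bu_3$ are orthonormal with entries $O(p^{-1/2})$. Both examples satisfy Conditions 1--9 of LC as worded there.

\begin{example}[Unequal strengths]\label{ex:1}
Let $\bA_1=\bu_1$ and $\bA_2=\sqrt p\,\bu_2$, with $p\to\infty$ and $p/n\to0$. Thus $\kappa^2=p/n$ and $\kappa_2=n^{-1/2}$. With congruences taken modulo 6, let
\[
x_t=I(t\equiv1\text{ or }2),\qquad
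\bve_{t,1}=\sqrt p\,\xi_t\bu_2I(t\equiv4),\qquad
\bve_{t,2}=\sqrt p\,\xi_t\bu_3I(t\equiv5),
\]
where the $\xi_t$ are independent $N(0,1)$ variables, independent of $\{z_t\}$. This model also satisfies all the conditions in Appendix A.1.
\end{example}

\begin{example}[Feedback from the noise]\label{ex:2}
Let $\bA_i=\sqrt p\,\bu_i$, $x_t=1$ and $\bve_{t,i}=\xi_{t,i}\bA_2$, where $z_1$ and the $\xi_{t,i}$ are independent $N(0,1)$ variables. Set $z_{t+1}=\xi_{t,i}$ when time $t$ is in regime $i$. Then $z_{t+1}$ is a function of $\by_t$, and the noise at time $t$ is independent of $z_t$ and of the past.
\end{example}

\begin{proposition}\label{prop}
(a) In Example \ref{ex:1} with $(\eta_1,\eta_2)=(-1/2,1)$, we have $P(\hat r>r_0+1/2)\ge ce^{-C/\kappa^2}$ for large $n$.
(b) In Example \ref{ex:2} with $(\eta_1,\eta_2)=(-1,1)$, $\hat r$ converges in probability to $\Phi^{-1}(1/4)\ne r_0$.
\end{proposition}

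By (a), the remainder in Theorem \ref{thm:main} is sharp up to its constants. If $\kappa^2\log n\to\infty$, the lower bound is $n^{-o(1)}$, while (\ref{LC}) with no additive term would give $O(n^{-1/2})$. By (b), the theorem does not extend to general threshold variables built from lags of $\by_t$, which Remark 16 of LC allows.

\begin{remark}
A remainder also arises in the argument of LC. For $r>r_0$, the third term in their Lemma 7, divided by the lower bound in their Lemma 5, is of order $\kappa_1$. This term is absent from the final display of their proof of Theorem 2.
\end{remark}

\section*{Appendix A.1 Regularity Conditions}

The quantities $k_0$, $h_0$, $\delta_1$, $\delta_2$ and $\eta_1<r_0<\eta_2$ are fixed. For intervals $J$ and $K$, let $|J|$ be the length of $J$ and put
\[
\hat\bSigma_x(h,J,K)=\frac1{n-h}\sum_{t=1}^{n-h}\bx_t\bx_{t+h}'I(z_t\in J,\,z_{t+h}\in K),\qquad
\bSigma_x(h,J,K)=\E\hat\bSigma_x(h,J,K).
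\]
A lead $h$ always belongs to $\{1,\ldots,h_0\}$.

\begin{condition}\label{c:mix}
The $\alpha$-mixing coefficients of $\{(\bx_t,z_t)\}$ satisfy $\sum_{\ell\ge1}\alpha(\ell)^{1-2/\gamma}\le C$ for some $\gamma>2$.
\end{condition}

\begin{condition}\label{c:mom}
$\E\|\bx_t\|^{4\gamma}\le C$ for all $t$.
\end{condition}

\begin{condition}\label{c:noise}
Given the whole process $\{(\bx_t,z_t)\}$, the vectors $\bve_t$ are independent and centered Gaussian, and their entries have variances at most $C$.
\end{condition}

\begin{condition}\label{c:str}
All $k_0$ singular values of $\bA_i$ lie between $ca_i$ and $Ca_i$, where $a_i=p^{(1-\delta_i)/2}$.
\end{condition}

\begin{condition}\label{c:rank}
For $\eta_1\le r_1\le r_2\le\eta_2$, let $K_1=(-\infty,r_1)$ and $K_2=[r_2,\infty)$. For each $i$ there is a lead $h_i$ with $\sigma_{k_0}(\bSigma_x(h_i,K_i,K_j))\ge c$ for $j=1,2$.
\end{condition}

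\begin{condition}\label{c:dens}
For all $t$, $h$ and intervals $J\subset[\eta_1,\eta_2]$, we have $c|J|\le P(z_t\in J)\le C|J|$ and $P(z_t\in J,\,z_{t+h}\in J)\le C|J|^2$.
\end{condition}

\begin{condition}\label{c:band}
There is a constant $\rho>0$ with the following property. For $r\in(\eta_1,\eta_2)$, let $J$ be the interval between $r_0$ and $r$, and let $J_-$ and $J_+$ be the half-lines to its left and right. For some lead $h$, $\sigma_{k_0}(\bSigma_x(h,J,K))\ge\rho|r-r_0|$ for both $K=J_-$ and $K=J_+$.
\end{condition}

\begin{condition}\label{c:sep}
There is a constant $d>0$ such that $\cD(\cV,\cM(\bQ_2))\ge d$ for every $k$-dimensional space $\cV$ containing $\cM(\bQ_1)$.
\end{condition}

\begin{condition}\label{c:lip}
$\E\{\|\bx_t\|\,\|\bx_{t+h}\|I(z_t\in J)\}\le C|J|$ for all $t$, $h$ and intervals $J\subset[\eta_1,\eta_2]$.
\end{condition}

\begin{remark}\label{rem:cond}
Conditions \ref{c:mix}--\ref{c:rank} are Conditions 1--5 of LC, with the third read as explained in the Introduction. Condition \ref{c:dens} follows by integrating the density bounds in their Condition 7, and Condition \ref{c:band} is their Condition 8. Condition \ref{c:sep} is their Condition 9 when $k=k_0$, and follows from their Condition 10 when $k>k_0$. Their Condition 6 is not needed. The proof of their Lemma 1 obtains the bound in Condition \ref{c:lip} by factorizing the expectation, which is valid when the factors are independent of the threshold variable.
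\end{remark}

\section*{Appendix A.2 Lemmas and Proofs}

Throughout, $n$ and $p$ are large. Put $a=\max\{a_1,a_2\}$ and $\omega=p/\sqrt n$, so that $\omega=\kappa_ia_ia$ for $i=1,2$.

We use two standard inequalities. The first is Davydov's \citep[Proposition 2.5]{fan2003}: two variables whose $\sigma$-fields have mixing coefficient $\alpha$ have absolute covariance at most $8\alpha^{1-2/\gamma}$ times the product of their $L^\gamma$ norms. If $\xi_t$ is a function of $\{(\bx_s,z_s):t\le s\le t+h_0\}$ and $n/2\le m\le n$, summing the covariances under Condition \ref{c:mix} gives
\begin{equation}\label{var}
\var\Big(\frac1m\sum_{t=1}^m\xi_t\Big)\le\frac Cn\max_t(\E|\xi_t|^\gamma)^{2/\gamma}.
\end{equation}
The second \citep{pinelis1994} concerns fixed matrices $\bV_t$ with $\sum_t\|\bV_t\|_F^2\le b^2$ and independent uniform signs $e_t$:
\begin{equation}\label{max}
P\Big(\max_m\Big\|\sum_{t\le m}e_t\bV_t\Big\|_F\ge\lambda b\Big)\le2e^{-\lambda^2/2},\qquad\lambda>0.
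\end{equation}
Indeed, convexity of $u\mapsto\cosh\sqrt u$ gives $\E\cosh\|\bH+e_t\bV\|_F\le\cosh\|\bH\|_F\cosh\|\bV\|_F$ for fixed $\bH$ and $\bV$. Since $\cosh u\le e^{u^2/2}$, the submartingale $\cosh(\lambda\|\sum_{t\le m}e_t\bV_t\|_F/b)$ has mean at most $e^{\lambda^2/2}$, and Doob's inequality gives (\ref{max}).

Substituting $\by_t\by_{t+h}'=\bs_t\bs_{t+h}'+(\bs_t\bve_{t+h}'+\bve_t\by_{t+h}')$ in $\hat\bS_i$ yields, at every $(r_1,r_2)$,
\begin{equation}\label{dec}
\hat\bS_i=\bA_1\bT_{i,1}+\bA_2\bT_{i,2}+\bN_i.
\end{equation}
Here $\bT_{i,\ell}$ and $\bN_i$ are defined like $\hat\bS_i$, with $\by_t\by_{t+h}'$ replaced by $I_{t,\ell}(r_0)\bx_t\bs_{t+h}'$ and by $\bs_t\bve_{t+h}'+\bve_t\by_{t+h}'$, respectively. The matrices $\bT_{1,2}$ and $\bT_{2,1}$ come from misclassified observations: $\bT_{1,2}=\bzero$ if $r_1\le r_0$, and $\bT_{2,1}=\bzero$ if $r_2\ge r_0$. The size of the noise is measured by
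\[
W=\omega^{-1}\max_{i=1,2}\max\Big\{\|\bN_i(\eta_1,\eta_2)\|,\ \sup_r\|\bN_i(r)\|\Big\}.
\]

Take $K_i$ and $h_i$ from Condition \ref{c:rank} at $(\eta_1,\eta_2)$, and let $\cE$ be the event that
\[
\sum_{t=1}^n\|\bx_t\|^4\le Cn,\qquad\sum_{t=1}^n\|\bve_t\|^4\le Cnp^2,\qquad
\min_{i,j}\sigma_{k_0}(\hat\bSigma_x(h_i,K_i,K_j))\ge c.
\]
For suitable constants, Chebyshev's inequality gives $P(\cE^c)\le C/n$. For the first and third requirements use (\ref{var}). For the second, condition on $\{(\bx_t,z_t)\}$; the $\|\bve_t\|^4/p^2$ are then independent with bounded second moments. On $\cE$,
\begin{equation}\label{T}
\sup_r\|\bT_{i,i}(r)\|\le Ca,\qquad\sigma_{k_0}(\bT_{i,i}(\eta_1,\eta_2))\ge ca.
\end{equation}
The first bound holds because $\|\bs_t\|\le Ca\|\bx_t\|$. The second holds because $\bT_{i,i}(\eta_1,\eta_2)$ contains the block $\hat\bSigma_x(h_i,K_i,K_j)\bA_j'$ with $a_j=a$, and adding columns cannot decrease $\sigma_{k_0}$.

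We also use that $\|\bH\bT\|\ge\|\bH\|\sigma_{k_0}(\bT)$ when $\bT$ has $k_0$ rows. In particular, $\|\bB'\bA_i\|$ lies between $ca_i\|\bB'\bQ_i\|$ and $Ca_i\|\bB'\bQ_i\|$ for every $\bB$.

\begin{lemma}\label{lem:alg}
Let $k\ge k_0$, and let $\bB$ be a $p\times(p-k)$ matrix with orthonormal columns.

(a) Suppose $\bS=\bA\bT+\bN$, where $\bA$ has $k_0$ columns, and $\bB$ consists of eigenvectors of $\bS\bS'$ for its $p-k$ smallest eigenvalues. Then $\|\bB'\bA\|\,\sigma_{k_0}(\bT)\le2\|\bN\|$.

(b) Under Condition \ref{c:sep}, $\|\bB'\bQ_1\|+\|\bB'\bQ_2\|\ge d$.
\end{lemma}

\begin{proof}
(a) Since $\bA\bT$ has rank at most $k$, we have $\|\bB'\bS\|=\sigma_{k+1}(\bS)\le\|\bN\|$. Hence $\|\bB'\bA\bT\|\le2\|\bN\|$.

(b) Choose $\bU$ with $k-k_0$ orthonormal columns orthogonal to both $\bB$ and $\bQ_1$, and let $\bP$ project on the span of $(\bQ_1,\bU)$. The projections $\bP$ and $\bI-\bB\bB'$ have equal rank. The norm of their difference is therefore the sine of the largest angle between their ranges, which is $\|\bB'(\bQ_1,\bU)\|=\|\bB'\bQ_1\|$. By (\ref{dist}), $d\le\|(\bI-\bP)\bQ_2\|\le\|\bB'\bQ_2\|+\|\bB'\bQ_1\|$.
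\end{proof}

\begin{lemma}\label{lem:noise}
Under Conditions \ref{c:mix}--\ref{c:rank}, $P(\cE\cap\{W\ge\lambda\})\le Ce^{-c\lambda^2}$ for all $\lambda>0$.
\end{lemma}

\begin{proof}
Split each block of $\bN_i(r)$ into its two kinds of terms, and split the times into residue classes modulo $h+1$. This leaves a bounded number of sums
\[
\frac1{n-h}\sum_{t\in R}\bV_tI_{t,i}(r)I_{t+h,j}(r),
\]
where $R$ is one class, and $\bV_t=\bve_t\by_{t+h}'$ throughout or $\bV_t=\bs_t\bve_{t+h}'$ throughout. Note that $t\in R$ implies $t+h\notin R$. So reversing the sign of $\bve_t$ in the first case, or of $\bve_{t+h}$ in the second, reverses $\bV_t$ and changes no other term. It also preserves $\cE$ and the joint law of all the variables. We may therefore insert independent signs $e_t$ and condition on everything else. On $\cE$ we have $\sum_t\|\bV_t\|_F^2\le Cnp^2$, since $\|\bs_t\|\le C\sqrt p\,\|\bx_t\|$.

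As a function of $r$, $I_{t,i}(r)I_{t+h,j}(r)$ is the indicator of a possibly empty or unbounded interval $(v_t,w_t]$, so it equals $I(v_t<r)-I(w_t<r)$. Once the terms are sorted by $v_t$, each sum $\sum_te_t\bV_tI(v_t<r)$ is a partial sum of one fixed sequence. The same holds for $w_t$. Now apply (\ref{max}) with $b=Cp\sqrt n=Cn\omega$. The matrix $\bN_i(\eta_1,\eta_2)$ is treated in the same way, without sorting.
\end{proof}

\begin{lemma}\label{lem:band}
Under Conditions \ref{c:mix}, \ref{c:mom}, \ref{c:str}, \ref{c:dens} and \ref{c:band}, with probability at least $1-C/(n\epsilon^2)$,
\[
\sigma_{k_0}(\bT_{1,2}(r))\ge ca(r-r_0)\quad\text{for all }r\in[r_0+\epsilon,\eta_2).
\]
The same holds for $\bT_{2,1}(r)$ and $r_0-r$ on $(\eta_1,r_0-\epsilon]$.
\end{lemma}

\begin{proof}
The two claims are mirror images, and we prove the first. Let $L=\eta_2-r_0$, $r=r_0+u$ and $J=[r_0,r)$. Each entry of $\hat\bSigma_x(h,J,J_-)$, $\hat\bSigma_x(h,J,J)$ and $\hat\bSigma_x(h,J,J_+)$ is a signed sum of at most six functions
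\[
F(u)=\frac1{n-h}\sum_{t=1}^{n-h}\xi_tI(z_t\in J,\,z_{t+h}\in K),\qquad K\in\{J_-,J,\mathbb R\},
\]
where $\xi_t$ is the positive or the negative part of an entry of $\bx_t\bx_{t+h}'$. Each $F$ is nondecreasing on $[0,L]$ and has a continuous mean $\mu$. Since $\E\xi_t^{2\gamma}\le C$ and $P(z_t\in J)\le Cu$, H\"older's inequality and (\ref{var}) give
\[
\mu(u)\le Cu^{1-1/\gamma},\qquad\var F(u)\le Cu^{1/\gamma}/n.
\]
Put $\theta=\rho/(48k_0)$. For $0<v\le L$, cut $[0,v]$ into at most $1+\mu(v)/(\theta v)\le Cv^{-1/\gamma}$ intervals, on each of which $\mu$ increases by at most $\theta v$. If $|F-\mu|\le\theta v$ at their endpoints, then $|F-\mu|\le2\theta v$ on $[0,v]$ by monotonicity. By Chebyshev's inequality,
\[
P\Big(\sup_{[0,v]}|F-\mu|>2\theta v\Big)\le Cv^{-1/\gamma}\,\frac{v^{1/\gamma}}{nv^2}=\frac C{nv^2}.
\]
Sum this over the finitely many $F$ and over those $v\in\{L,L/2,L/4,\ldots\}$ with $v\ge\epsilon$. Outside an event of probability at most $C/(n\epsilon^2)$, we get $|F(u)-\mu(u)|\le4\theta u$ on $[\epsilon,L]$. The three matrices are then within $24k_0\theta u=\rho u/2$ of their means, for all $h$ and all $u\in[\epsilon,L]$.

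For the lead in Condition \ref{c:band}, it follows that $\sigma_{k_0}(\hat\bSigma_x(h,J,J_\pm))\ge\rho u/2$. Also $\|\hat\bSigma_x(h,J,J)\|\le Cu$, because its mean obeys such a bound by the Cauchy--Schwarz inequality and Condition \ref{c:dens}. The two blocks of $\bT_{1,2}(r)$ at this lead are
\[
\hat\bSigma_x(h,J,J_-)\bA_1'+\hat\bSigma_x(h,J,J)\bA_2'\qquad\text{and}\qquad\hat\bSigma_x(h,J,J_+)\bA_2'.
\]
If $\delta_2\le\delta_1$, the second has $\sigma_{k_0}\ge cau$. If $\delta_2>\delta_1$, then $a_2=o(a_1)$, and the first has $\sigma_{k_0}\ge(ca_1-Ca_2)u\ge cau/2$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:init}.}
At $(\eta_1,\eta_2)$, (\ref{dec}) reads $\hat\bS_i=\bA_i\bT_{i,i}+\bN_i$. By Lemma \ref{lem:alg}(a) and (\ref{T}), on $\cE$ and for every $k\ge k_0$,
\begin{equation}\label{pilot}
\|\hat\bB_i'\bQ_i\|\le\frac{C\omega W}{a_ia}=C\kappa_iW.
\end{equation}
Lemma \ref{lem:noise} gives $W=O_p(1)$. Taking $k=k_0$ and using (\ref{dist}) proves the claim at $(\eta_1,\eta_2)$. For another pair $(r_1,r_2)$, use that pair in the definitions of $\cE$ and $W$.\qed

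\medskip
\noindent{\bf Proof of Theorem \ref{thm:main}.}
We may assume $\epsilon\le\eta_2-\eta_1$, since otherwise both probabilities vanish. Suppose that $\cE$ holds, that the conclusions of Lemma \ref{lem:band} hold, and that some $z_t$ lies in $[r_0,\eta_2)$. The last requirement fails with probability at most $C/n$, by (\ref{var}) and Condition \ref{c:dens}. So we have excluded probability at most $C/(n\epsilon^2)$ in all.

By (\ref{T}) and (\ref{pilot}), for all $r$ and $i=1,2$,
\begin{equation}\label{small}
\|\hat\bB_i'\{\bA_i\bT_{i,i}(r)+\bN_i(r)\}\|\le C\kappa_ia_iaW+\omega W\le C\omega W.
\end{equation}
At $r=r_0$ the matrix in braces is $\hat\bS_i(r_0)$. The smallest $z_t$ in $[r_0,\eta_2)$ is a candidate for $\hat r$ and splits the sample exactly as $r_0$ does. Hence
\[
\hat G(\hat r)^{1/2}\le\hat G(r_0)^{1/2}\le C\omega W.
\]
Now let $\hat r>r_0+\epsilon$. Lemma \ref{lem:band}, (\ref{dec}) and (\ref{small}) give
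\[
c\,a_2a\epsilon\,\|\hat\bB_1'\bQ_2\|\le\|\hat\bB_1'\bA_2\bT_{1,2}(\hat r)\|\le\hat G(\hat r)^{1/2}+C\omega W\le C\omega W,
\]
that is, $\|\hat\bB_1'\bQ_2\|\le C\kappa_2W/\epsilon$. Adding (\ref{pilot}) and using Lemma \ref{lem:alg}(b), we obtain
\[
d\le C(\kappa_1+\kappa_2/\epsilon)W.
\]
Thus $W\ge c\epsilon/\kappa_2$ or $W\ge c/\kappa_1$. By Lemma \ref{lem:noise},
\[
P(\hat r>r_0+\epsilon)\le\frac C{n\epsilon^2}+Ce^{-c\epsilon^2/\kappa_2^2}+Ce^{-c/\kappa_1^2}\le\frac{C\kappa_2^2}{\epsilon^2}+Ce^{-c/\kappa^2},
\]
where we used $1/n\le\kappa_2^2$ and $e^{-u}\le1/u$. Exchanging the indices 1 and 2 gives the other tail.\qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor}.}
A probability is at most one, so $\kappa_i^2/\epsilon^2$ may be replaced by $\kappa_i/\epsilon$ in Theorem \ref{thm:main}. The term $e^{-c/\kappa^2}$ tends to zero, and it is at most $\kappa_i/\epsilon$ when $\epsilon\le\kappa_ie^{c/\kappa^2}$. If $\delta_i=\max\{\delta_1,\delta_2\}$, then $\kappa_i=\kappa$. If $\kappa^2\log n\to0$, then eventually $e^{c/\kappa^2}\ge n$, while $\kappa_i\ge n^{-1/2}$. In both cases $\kappa_ie^{c/\kappa^2}$ eventually exceeds $\eta_2-\eta_1$, beyond which the probability is zero.\qed

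\medskip
\noindent{\bf Proof of Theorem \ref{thm:final}.}
By symmetry take $i=1$. On the event $\hat r\le r_0+\epsilon$,
\[
\|\bT_{1,2}(\hat r)\|\le\frac{Ca}n\sum_{h=1}^{h_0}\sum_{t=1}^{n-h}\|\bx_t\|\,\|\bx_{t+h}\|I(r_0\le z_t<r_0+\epsilon).
\]
For small $\epsilon$ the right side has mean at most $Ca\epsilon$, by Condition \ref{c:lip}. Since $(\hat r-r_0)_+=O_p(\kappa_2)$, we get $\|\bA_2\bT_{1,2}(\hat r)\|=O_p(a_2a\kappa_2)=O_p(\omega)$.

The matrices $\bT_{1,1}(\hat r)$ and $\bT_{1,1}(r_0)$ differ only in terms with $z_t$ or $z_{t+h}$ between $r_0$ and $\hat r$. These form an $o_p(1)$ fraction of all terms, by Condition \ref{c:dens} and the consistency of $\hat r$. On $\cE$, the Cauchy--Schwarz inequality bounds the difference by $o_p(a)$. Together with (\ref{T}) for the pair $(r_0,r_0)$, this shows that $\sigma_{k_0}(\bT_{1,1}(\hat r))\ge ca$ with probability tending to one. Apply Lemma \ref{lem:alg}(a) to $\hat\bS_1(\hat r)$, with $k=k_0$ and $\bN=\bA_2\bT_{1,2}(\hat r)+\bN_1(\hat r)$. By (\ref{dist}), the distance is $O_p(\omega/(a_1a))=O_p(\kappa_1)$.\qed

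\medskip
\noindent{\bf Proof of Proposition \ref{prop}.}
Let $g(r)=\sum_{i}P\{z_t\ge0,\,I_{t,i}(r)=1\}^2$. It equals $1/4$ for $r\le0$ and $\{\Phi(r)-1/2\}^2+\{1-\Phi(r)\}^2$ for $r>0$. Its minimum is $1/8$, attained only at $r^*=\Phi^{-1}(3/4)\approx0.674$. The corresponding sum with $z_t<0$ is $g(-r)$.

(a) Only $t\equiv1$ and $t\equiv4$ give nonzero products $\by_t\by_{t+1}'$. At $(\eta_1,\eta_2)$, for some $b_1,b_2\in[0,1]$,
\[
\hat\bS_1=\big(b_1\bu_1\bu_1',\ \sqrt p\,b_2\bu_1\bu_2'+p\zeta\bu_2\bu_3'\big),\qquad
\zeta=\frac1{n-1}\sum_{t\equiv4}\xi_t\xi_{t+1}I(z_t<\eta_1,\,z_{t+1}\ge\eta_2).
\]
So $\hat\bM_1=(b_1^2+pb_2^2)\bu_1\bu_1'+p^2\zeta^2\bu_2\bu_2'$, whose leading eigenvector is $\bu_2$ when $p\zeta^2>2$. The matrix $\hat\bM_2$ is a multiple of $\bu_2\bu_2'$ that depends only on $\{z_t\}$, and it is nonzero with probability tending to one. When both hold, $\hat\bB_1$ and $\hat\bB_2$ span the orthogonal complement of $\bu_2$, and $\hat G(r)$ equals
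\[
H(r)=\sum_{i,j}\Big\|\frac1{n-1}\sum_{t\equiv1}\by_{t+1}I(z_t<0)I_{t,i}(r)I_{t+1,j}(r)\Big\|^2.
\]
This function depends only on $\{z_t\}$. In it, $\by_{t+1}/\sqrt p$ is within $p^{-1/2}$ of $\bu_2I(z_{t+1}\ge0)$. By the Glivenko--Cantelli theorem, $H(r)/p\to g(-r)g(r)/36$ uniformly, and $r^*$ is the only minimizer of the limit on $[-1/2,1]$. The observed $z_t$ become dense, so with probability tending to one all minimizers of $H$ among the candidates exceed $1/2$.

Given $\{z_t\}$ and $\{\xi_t:t\equiv5\}$, $\zeta$ is centered Gaussian, and its variance is at least $c/n$ with probability tending to one. The conditional probability of $p\zeta^2>2$ is then at least $2\Phi(-C\sqrt{n/p})$. As $n/p=\kappa^{-2}$, the Gaussian tail lower bound proves (a).

(b) In regime $i$ we have $\by_t/\sqrt p=\bu_i+z_{t+1}\bu_2$, a two-dimensional process whose coordinates do not depend on $p$. With $q=\Phi(-1)$, the law of large numbers gives, at $(\eta_1,\eta_2)$ and in these coordinates,
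\[
\hat\bS_1/p\to q\big(\{q\bu_1-\phi(1)\bu_2\}\bu_1',\ \{q\bu_1+\phi(1)\bu_2\}\bu_2'\big),\qquad
\hat\bM_1/p^2\to2q^2\{q^2\bu_1\bu_1'+\phi(1)^2\bu_2\bu_2'\}.
\]
Here $\phi(1)>q$, and $\hat\bM_2$ is eventually a positive multiple of $\bu_2\bu_2'$. Hence both $\hat\bB_i\hat\bB_i'$ approach $\bI-\bu_2\bu_2'$, which maps $\by_t/\sqrt p$ to $\bu_1I(z_t<0)$. The uniform law of large numbers then gives $\hat G(r)/p^2\to g(-r)\{g(-r)+g(r)\}$ uniformly in $r$. The only minimizer of this limit is $-r^*=\Phi^{-1}(1/4)$.\qed

\end{document}
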